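# Small-Bandwidth Limit Theory and Resampling for Semiparametric Single-Index Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the bandwidth $h$ governs the distribution of kernel-based extremum estimators of a single-index regression. The class studied contains the criteria of Ichimura (1993) and Klein and Spady (1993), used with a leave-one-out Nadaraya–Watson smoother and a fixed smooth trimming weight. The regressors are fixed in number and have a joint density, all but one of them are bounded, and smoothness and moment conditions are imposed. The limit law of the global minimizer about a deterministic centre is obtained throughout the range $n^{-1+\eta}\le h\le n^{-\eta}$, for any $\eta\in(0,1/2)$. The root-$n$ rate is lost below $n^{-1/3}$, and at $n^{-2/5}$ the limit is not normal. Below $n^{-2/5}$ it is normal again, through an extreme-value mechanism. There the covariance is proportional to the inverse Hessian, and the estimator is asymptotically independent of its own weighted bootstrap replicates. A subsampling scheme that averages the criterion over small blocks is then proposed. In infinitely smooth models it consistently estimates the error distribution of any linear contrast, bias included, over the whole range of bandwidths.

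**JEL Classification:** C14

**Keywords:** Bandwidth selection, single-index model, small-bandwidth asymptotics, extreme values, bootstrap, subsampling

## 1 Introduction

This paper asks what the choice of bandwidth does to a semiparametric estimator whose parameter enters the argument of the kernel. The leading examples are the single-index estimators of Ichimura (1993) and Klein and Spady (1993). Their distribution theory, developed further by Härdle et al. (1993) and Delecroix et al. (2006), is confined to bandwidths with $nh^3\to\infty$ and yields a limit that is free of $h$. It does not say what happens outside that range.

Bandwidth choice has therefore been treated as a higher-order problem, as in Xia et al. (2009). Following a suggestion of Horowitz (2009), Goh (2009) balances a smoothing bias of order $h^2$ against a degrees-of-freedom bias of order $1/(nh)$. This gives $h\propto n^{-1/3}$, and the constant is estimated by minimizing an $m$-out-of-$n$ bootstrap risk and rescaling. Any search of this kind compares the behaviour of the estimator across bandwidths, small ones included. That behaviour, and the ability of resampling to reproduce it, are the subject of this paper.

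Near the true parameter, the criterion turns out to be the sum of a parabola, a linear term and an approximately stationary random field. The field has amplitude $1/(n\sqrt h)$ and correlation length $h$. Under the conditions of Section 3, which include continuously distributed regressors and fixed trimming, there are three regimes.

1. For $h\gg n^{-2/5}$ only the slope of the field matters. It inflates the variance at first order as soon as $h$ is as small as $n^{-1/3}$.
2. For $h\asymp n^{-2/5}$ the estimator behaves like the minimizer of a parabola plus a Gaussian field, and its limit is not normal.
3. For $h\ll n^{-2/5}$ the estimator selects the deepest of a growing number of wells. The limit is normal, at the rate $(n^2h\log(1/(nh^{5/2})))^{1/4}$, and its covariance is not of sandwich form.

In the third regime the weighted bootstrap fails in a strong sense: its replicates are asymptotically independent of the estimate. Ordinary subsampling faces a different obstacle. The limit depends on both $nh^3$ and $nh^{5/2}$, and no change of bandwidth preserves both when the sample size is reduced. This paper shows that averaging the criterion over several small blocks removes the obstacle. In infinitely smooth models the resulting scheme is consistent in all three regimes, without knowledge of the regime or the rate of convergence.

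The closest work in econometrics is the small-bandwidth theory of Cattaneo et al. (2014a,b) and Cattaneo and Jansson (2018). The variance inflation in the first regime, and its tripling by the bootstrap, are counterparts of the findings of Cattaneo et al. for average derivatives. That theory rests on expanding the estimator in linear and quadratic statistics, which does not describe the other two regimes. The second regime resembles the cube-root theory of Kim and Pollard (1990), although the limiting field here is smooth and stationary. The mechanism of the third is known for Gaussian fields from the study of Burgers turbulence (Kida, 1979; Molchanov et al., 1995). The sensitivity of Gaussian optimization problems to perturbation is the "chaos" studied by Chatterjee (2014). Their occurrence in semiparametric estimation appears to be new.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

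## 2 Setup

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^{d+1}$ and $d\ge1$ is fixed. Let $Z$ consist of the last $d$ coordinates of $X$, and write points of $\mathbb R^{d+1}$ as $x=(x_1,z)$. Set $U(\theta)\equiv X^\top(1,\theta^\top)^\top$ and $U\equiv U(\theta_0)$. The model is

$$E[Y|X]=g(U)\tag{1}$$

for an unknown link $g$. Write $\varepsilon\equiv Y-g(U)$, $\sigma^2(X)\equiv E[\varepsilon^2|X]$ and $\tilde Z\equiv Z-E[Z|U]$. Let $f_\theta$ be the density of $U(\theta)$, let $f\equiv f_{\theta_0}$, and let $g_\theta(u)\equiv E[Y|U(\theta)=u]$.

For a kernel $K$ and a bandwidth $h=h_n$, put $K_h(u)\equiv K(u/h)/h$ and

$$\hat g_i(\theta)\equiv\frac{\sum_{j\ne i}Y_jK_h(U_i(\theta)-U_j(\theta))}{\sum_{j\ne i}K_h(U_i(\theta)-U_j(\theta))}.\tag{2}$$

The estimator $\hat\theta_n=\hat\theta_n(h)$ is any measurable global minimizer over $\Theta$ of

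$$S_n(\theta)\equiv\frac1n\sum_{i=1}^nw(X_i)\,\rho(Y_i,\hat g_i(\theta)).\tag{3}$$

Here $w$ is a fixed trimming weight, a smooth version of the trimming in Härdle et al. (1993). The criterion function satisfies

$$\frac{\partial}{\partial\mu}\rho(y,\mu)=-a(\mu)(y-\mu)\tag{4}$$

for $\mu$ in an open interval $\mathcal J$. Least squares has $a\equiv2$, and the binary-choice likelihood has $a(\mu)=1/(\mu(1-\mu))$. After subtracting a function of $y$, we may take $\rho$ to be affine in $y$. If (2) is undefined or falls outside $\mathcal J$, or if no minimizer exists, any convention may be used.

## 3 Main Results

The following conditions are maintained.

**Assumption 1 (Identification).** The point $\theta_0$ is interior to the compact set $\Theta\subset\mathbb R^d$, and $P[w(X)g'(U)\ne0]>0$.

**Assumption 2 (Data-generating process).**

1. $Z$ is bounded, and $X$ has a Lebesgue density $p_X$.
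2. For each integer $j\ge0$, the function $p_X(x)E[Y^j|X=x]$ has four continuous derivatives in $x_1$. The function and these derivatives are bounded on compact sets.
3. $g$ is continuous with values in $\mathcal J$, and $\sigma^2(X)>0$ almost surely.

**Assumption 3 (Criterion and trimming).**

1. The function $a$ is positive and infinitely differentiable on $\mathcal J$.
2. The weight $w\ge0$ is bounded, has four bounded continuous derivatives in $x_1$, and vanishes outside a compact set $\mathcal X$.
3. $f_\theta(x_1+z^\top\theta)>0$ for all $x\in\mathcal X$ and $\theta\in\Theta$.

**Assumption 4 (Kernel).** $K$ is a symmetric density supported in $[-1,1]$, with a Lipschitz derivative on $\mathbb R$.

**Assumption 5 (Bandwidth).** $n^{-1+\eta}\le h\le n^{-\eta}$ for some $\eta\in(0,1/2)$.

Assumption 2 makes $g$ four times differentiable where $f>0$. It permits heteroskedasticity and discrete responses, but it excludes discrete regressors. It holds, with derivatives of all orders, in a probit model whose first regressor is normal and independent of a uniformly distributed $Z$. Assumption 4 admits the quartic kernel.

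The classical covariance matrix is $H^{-1}\Omega H^{-1}$, where $\Omega\equiv E[\psi\psi^\top]$ and

$$H\equiv E\big[w(X)a(g(U))g'(U)^2\tilde Z\tilde Z^\top\big],\qquad \psi\equiv\varepsilon\,a(g(U))g'(U)\big(w(X)\tilde Z-E[w(X)\tilde Z|U]\big).$$

To describe the random field, let $A(X)\equiv w(X)a(g(U))/f(U)$ and $\bar A(U)\equiv E[A(X)|U]$. Let $X'$ be a conditionally independent copy of $X$ given $U$, and define

$$\mathcal K(v)\equiv\bar A(U)(K*K)(v)-\big(A(X)+A(X')\big)K(v),$$

$$\Gamma(t)\equiv\frac12E\Big[f(U)\sigma^2(X)\sigma^2(X')\int\mathcal K(v)\,\mathcal K\big(v+(Z-Z')^\top t\big)\,dv\Big],\qquad t\in\mathbb R^d.\tag{5}$$

Let $G$ be a centred stationary Gaussian field with covariance function $\Gamma$, and let $\Lambda\equiv-\nabla^2\Gamma(0)$. The matrices $H$, $\Omega$ and $\Lambda$ are positive definite (Lemma 1). Finally, set

$$\lambda_n\equiv\frac1{nh^{5/2}},\qquad T_\lambda\equiv\arg\min_{t\in\mathbb R^d}\Big\{\tfrac12t^\top Ht+\lambda G(t)\Big\}.$$

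**Theorem 1 (Limit Distributions).** *Under Assumptions 1–5 there are fixed vectors $\gamma_1,\gamma_2$ and nonrandom centres*

$$\theta_n=\theta_0+h^2\gamma_1+\frac{\gamma_2}{nh}+o\Big(h^2+\frac1{nh}\Big)\tag{6}$$

*for which the following hold.*

1. *If $\lambda_n\to0$, then $\Sigma_n^{-1/2}(\hat\theta_n-\theta_n)\overset d\to N(0,I)$, where*
$$\Sigma_n\equiv H^{-1}\Big(\frac\Omega n+\frac\Lambda{n^2h^3}\Big)H^{-1}.$$
2. *If $\lambda_n\to\lambda\in(0,\infty)$, then $(\hat\theta_n-\theta_n)/h\overset d\to T_\lambda$. This law is symmetric and absolutely continuous, and it is not normal.*
3. *If $\lambda_n\to\infty$, then*
$$(n^2h\log\lambda_n)^{1/4}(\hat\theta_n-\theta_n)\overset d\to N\Big(0,\sqrt{\Gamma(0)/d}\;H^{-1}\Big).$$

*Proof.* Appendix A.2.

Every bandwidth sequence satisfying Assumption 5 falls into one of these cases along a subsequence. Part 3 has an interpretation familiar from discrete choice. The depths of the wells in different regions are asymptotically independent Gumbel variables, so the winning region is given by a logit formula. Since the systematic part of the criterion is quadratic, the logit weights form a normal density.

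**Corollary 1 (The Root-$n$ Range).** *Under Assumptions 1–5, if $n^{1/3}h\to c_0\in(0,\infty)$, then*

$$\sqrt n(\hat\theta_n-\theta_0)\overset d\to N\big(0,H^{-1}(\Omega+c_0^{-3}\Lambda)H^{-1}\big).$$

*If $\gamma_1\ne0$, then $\sqrt n(\hat\theta_n-\theta_0)=O_p(1)$ if and only if $\liminf nh^3>0$ and $\limsup nh^4<\infty$.*

*Proof.* Appendix A.2.

For the estimator (3), the order $n^{-1/3}$ thus balances the two biases in (6) at a first-order cost in variance. No such term appears in the expansion of Goh (2009). That paper trims on an estimated density, so its estimator is not literally (3), but the term in $\Lambda$ does not arise from trimming.

Consider next the weighted bootstrap. Let $\xi_1,\dots,\xi_n$ be i.i.d. nonnegative weights, independent of the data. Their law is fixed, with mean one, second moment $m_2>1$ and all moments finite. A replicate $\hat\theta_n^*$ is obtained by multiplying the $j$th terms of both sums in (2) by $\xi_j$, and the $i$th term of (3) by $\xi_i$. Poisson and exponential weights have $m_2=2$. The former amount to resampling with replacement, with a Poisson resample size and with all copies of an observation left out together.

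Fix a nonzero $e\in\mathbb R^d$. Let $q^*_\alpha$ be the conditional $\alpha$-quantile of $e^\top\hat\theta^*_n$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2 (The Weighted Bootstrap).** *Let Assumptions 1–5 hold.*

1. *There are nonrandom centres $\theta_n^*$, satisfying (6) with $m_2\gamma_2$ in place of $\gamma_2$, with the following property. Suppose $\lambda_n\to\infty$. Normalized as in part 3 of Theorem 1, the error $\hat\theta_n-\theta_n$ and any fixed number of replicates $\hat\theta_n^*-\theta_n^*$ converge jointly to independent centred normal vectors. Each replicate has $m_2$ times the limiting covariance of the estimator.*
2. *Suppose that $m_2=2$, $nh^4\to0$ and $n^2h^3/\log n\to\infty$. For $0<\alpha\le1/4$, the percentile interval satisfies*
$$\liminf_n P\big[q^*_{\alpha/2}\le e^\top\theta_0\le q^*_{1-\alpha/2}\big]\ge1-\alpha .$$
*If in addition $\lambda_n\to\infty$, its coverage tends to one. The coverage of the basic interval $[2e^\top\hat\theta_n-q^*_{1-\alpha/2},\,2e^\top\hat\theta_n-q^*_{\alpha/2}]$ then tends to $2\Phi\big(\Phi^{-1}(1-\alpha/2)/\sqrt2\big)-1$.*

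*Proof.* Appendix A.3.

With rescaled Bernoulli weights, part 1 says that in the third regime, deleting one per cent of the sample at random produces an asymptotically independent estimate. In that regime, and under the conditions of part 2, the nominal 95% basic interval has limiting coverage of about 83%.

A consistent method is suggested by the approximation behind Theorem 1. Up to an additive constant,

$$S_n(\theta_n+\delta)\approx\tfrac12\delta^\top H\delta-\frac{\delta^\top\zeta}{\sqrt n}+\frac{G(\delta/h)}{n\sqrt h},\qquad\zeta\sim N(0,\Omega).\tag{7}$$

Replace $(n,h)$ by $(n/k^3,kh)$ and average $k$ independent copies of the right-hand side. Then substitute $k\delta$ for $\delta$ and divide by $k^2$. The result has exactly the law of the original. The same change of $(n,h)$ also multiplies both biases in (6) by the common factor $k^2$.

For an integer $k$, the procedure is accordingly as follows.

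1. Draw $k$ disjoint blocks of size $m=\lfloor n/k^3\rfloor$ at random from the sample.
2. Compute (3) separately within each block, with bandwidth $kh$.
3. Let $\tilde\theta_k$ minimize the average of these $k$ criteria over $\Theta$.

Up to rounding, the block bandwidth is $h(n/m)^{1/3}$, which is the rescaling used by Goh (2009). The averaging is the additional ingredient.

Let $\hat F^*_k$ be the distribution function of $e^\top\tilde\theta_k$ given the data, and let $\mathrm{med}_k$ be its median. Fix an integer $J$. Let $\hat P$ be the polynomial of degree less than $J$ with $\hat P((jk)^2)=\mathrm{med}_{jk}$ for $j=1,\dots,J$. Define

$$\hat b\equiv\hat P(1)-\hat P(0),\qquad\hat F_h(x)\equiv\hat F^*_k\big(\mathrm{med}_k+k(x-\hat b)\big).\tag{8}$$

The bias estimate $\hat b$ is a generalized jackknife in the spirit of Powell et al. (1989). Here a single extrapolation handles both kinds of bias.

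**Theorem 3 (Consistency of Block-Averaged Subsampling).** *Let Assumptions 1–4 hold, with derivatives of all orders in place of four. Fix $\eta\in(0,1/2)$ and $J>1/(2\eta)$. Let $k=k_n\to\infty$ with $k\le\log n$. Let $\mathcal H_n\subset[n^{-1+\eta},n^{-\eta}]$ be finite nonrandom sets with $\log|\mathcal H_n|=o(k^2)$. Then*

$$\max_{h\in\mathcal H_n}\ \sup_x\Big|\hat F_h(x)-P\big[e^\top(\hat\theta_n(h)-\theta_0)\le x\big]\Big|\overset p\to0 .$$

*Proof.* Appendix A.4.

Let $\mathcal R_n(h)$ be the median of $|e^\top(\hat\theta_n(h)-\theta_0)|$. Let $\hat{\mathcal R}_n(h)$ be the median absolute value under $\hat F_h$.

**Corollary 2 (Inference and Bandwidth Selection).** *Under the conditions of Theorem 3, the following hold.*

1. *For every nonrandom sequence $h\in\mathcal H_n$ and every $\alpha\in(0,1)$, the interval*
$$\big[e^\top\hat\theta_n-\hat F_h^{-1}(1-\alpha/2),\ e^\top\hat\theta_n-\hat F_h^{-1}(\alpha/2)\big]$$
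*covers $e^\top\theta_0$ with probability tending to $1-\alpha$.*
2. *If $\hat h$ minimizes $\hat{\mathcal R}_n$ over $\mathcal H_n$, then $\mathcal R_n(\hat h)/\min_{\mathcal H_n}\mathcal R_n\overset p\to1$.*

*Proof.* Appendix A.4.

In part 2, $\mathcal R_n(\hat h)$ is the nonrandom risk function evaluated at the selected bandwidth. No rate for the best bandwidth has to be supplied.

## 4 Conclusion

This paper has described the global minimizer of a kernel single-index criterion, with fixed trimming and a smooth continuous design, for all bandwidths between $n^{-1+\eta}$ and $n^{-\eta}$. The classical variance formula fails at $n^{-1/3}$, and the local quadratic approximation fails at $n^{-2/5}$. The approximating process has an exact scaling property, which leads to one resampling method for all three regimes when the model is infinitely smooth.

The results are asymptotic. Since the blocks have size $n/k^3$, the method may need large samples, and its finite-sample performance has not been examined here. Discrete regressors, trimming that vanishes in the limit, and nearest-neighbour criteria with $h\asymp1/n$ are not covered.

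## A Appendix

The weighted criterion is treated throughout and is also denoted by $S_n$. Taking $\xi\equiv1$ gives (3). Write $W\equiv(X,Y,\xi)$ and

$$s_n\equiv\frac1{n\sqrt h},\qquad r_n\equiv n^{-\eta/8}.$$

Positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $h$ or $\theta$. Only observations with $X$ in a fixed compact set $\mathcal X'$ enter the criterion. The envelope $M(W)\equiv(1+\xi)(1+|Y|1\{X\in\mathcal X'\})$ has all moments.

Write $B_n\prec b_n$ if $\|B_n\|_p\le C_{p,\epsilon}n^\epsilon b_n$ for all $p\ge1$ and $\epsilon>0$. Such bounds can be multiplied, and they extend to maxima over polynomially many variables. By a net argument, polynomial bounds also extend to suprema over $\theta$ when the Lipschitz constant is $\prec n^C$. Assumption 4 ensures this for the functions below and for their gradients.

Smoothness of expectations is obtained from the identity

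$$E\Big[F_1(X)F_2\Big(\frac{u-U(\theta)}h\Big)\Big]=h\iint(F_1p_X)(u-hv-z^\top\theta,z)\,F_2(v)\,dv\,dz .\tag{9}$$

### A.1 Lemmas

Let $S_0(\theta)\equiv E[w(X)\rho(Y,g_\theta(U(\theta)))]$.

**Lemma 1.**

1. *$\nabla^2S_0(\theta_0)=H$, and $S_0(\theta)-S_0(\theta_0)\ge c|\theta-\theta_0|^2$ on $\Theta$. The matrices $H$ and $\Omega$ are positive definite.*
2. *$\Gamma$ is a covariance function of class $C^4$, and $\Lambda$ is positive definite. Moreover $|\Gamma(t)|\le C/(1+|t|)$, and $\sup_{|t|\ge\epsilon}|\Gamma(t)|<\Gamma(0)$ for each $\epsilon>0$.*

*Proof.* 1. By (4),

$$S_0(\theta)-S_0(\theta_0)=E\Big[w(X)\int_{g(U)}^{g_\theta(U(\theta))}a(\mu)(\mu-g(U))\,d\mu\Big]\ge0 .$$

The gradient of $g_\theta(U(\theta))$ at $\theta_0$ is $g'(U)\tilde Z$, so the Hessian is $H$. Since $(U,Z)$ has a density, $e^\top\tilde Z\ne0$ almost surely for every $e\ne0$. Hence $H$ is positive definite.

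Suppose $S_0(\theta)=S_0(\theta_0)$. The continuously differentiable functions $g_\theta(x_1+z^\top\theta)$ and $g(x_1+z^\top\theta_0)$ then agree almost everywhere on $\{wp_X>0\}$, and so do their gradients. At a point where $g'\ne0$ this forces $\theta=\theta_0$. Compactness gives the quadratic bound.

If $e^\top\psi=0$ almost surely, then $w(X)e^\top\tilde Z$ is a function of $U$ on $\{g'(U)\ne0\}$. Given $U$, the variable $e^\top\tilde Z$ takes both signs, while $w\ge0$. That function is therefore zero, so $e^\top He=0$ and $e=0$.

2. Formula (5) is a mixture of autocorrelations of compactly supported functions with bounded second weak derivatives. It is thus a $C^4$ covariance function, with

$$\Lambda=\tfrac12E\Big[f(U)\sigma^2(X)\sigma^2(X')(Z-Z')(Z-Z')^\top\int\mathcal K'(v)^2dv\Big].$$

Since $K*K$ is not a multiple of $K$, we have $\mathcal K\not\equiv0$ when $\bar A(U)>0$. As $Z-Z'$ has a density, $\Lambda$ is positive definite.

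By Assumption 2, $|\Gamma(t)|$ is at most a constant times the Lebesgue measure of the points $(z,z')$ in a bounded set with $|(z-z')^\top t|\le4$. This gives the decay. If $|\Gamma(t)|=\Gamma(0)$ for some $t\ne0$, the same would hold at all integer multiples of $t$, contradicting the decay. The last claim follows by continuity. ∎

Call a function $\chi(W,W')$ of two independent observations *local* if, for each $p\ge1$,

$$E[|\chi|^p|W]\le C_p\,h\,M(W)^{C_p}\quad\text{and}\quad E[|\chi|^p|W']\le C_p\,h\,M(W')^{C_p}.$$

By (9), this holds when $\chi$ is bounded by a constant times a power of $M(W)M(W')$, and vanishes unless $X,X'\in\mathcal X'$ and $|U(\theta)-U'(\theta)|\le Ch$. By Jensen's inequality, centring in either argument preserves locality.

**Lemma 2.** *Let $p\ge2$, let $\chi$ be local, and let $W$ be independent of the sample. Sums may run over any subset of $\{1,\dots,n\}$.*

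1. *$\|\sum_j|\chi(W,W_j)|\,\|_p\le Cnh$. If $\chi$ is centred in its second argument, then $\|\sum_j\chi(W,W_j)\|_p\le C\sqrt{nh}$.*
2. *If $\chi$ is centred in each argument, then $\|\sum_{i\ne j}\chi(W_i,W_j)\|_p\le Cn\sqrt h$.*
3. *Let $F^{(j)}$ be obtained from a statistic $F$ by replacing $W_j$ with an independent copy. Then $\|F-EF\|_p\le C\sqrt n\max_j\|F-F^{(j)}\|_p$.*

*Proof.* Part 1 is Rosenthal's inequality conditional on $W$, since $nh\ge1$.

For part 2, put each index in a set $I$ independently with probability $1/2$. The sum is four times the average over $I$ of $\sum_{i\in I}\sum_{j\notin I}\chi(W_i,W_j)$. Given the observations outside $I$, the outer summands are independent and centred. The Marcinkiewicz–Zygmund inequality and part 1 give the bound $C\sqrt n\sqrt{nh}$.

Part 3 is Burkholder's inequality for the Doob martingale, whose $j$th increment is a conditional expectation of $F-F^{(j)}$. ∎

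The next lemma makes (7) precise. Let $\zeta_n\equiv n^{-1/2}\sum_i\xi_i\psi_i$ and

$$V_n(t)\equiv\frac1{(n-1)\sqrt h}\sum_{i\ne j}\xi_i\xi_j\varepsilon_i\varepsilon_j\Big[\tfrac12\bar A(U_i)(K*K)(v_{ij})-A(X_i)K(v_{ij})\Big],\tag{10}$$

where $v_{ij}\equiv(U_i(\theta)-U_j(\theta))/h$ is evaluated at $\theta=\theta_0+ht$.

**Lemma 3.** *There is a $C^2$ function $\vartheta(h,x)$, defined near the origin and even in $h$, with $\vartheta(0,0)=\theta_0$ and the following property. Put $\theta_n\equiv\vartheta(h,1/(nh))$ and $\tau_n\equiv(\theta_n-\theta_0)/h$. With probability $1-O(1/n)$, we have $\sup_\Theta|S_n-S_0|\le n^{-c}r_n^2$ and, for $|\delta|\le r_n$,*

$$S_n(\theta_n+\delta)=C_n+\tfrac12\delta^\top H\delta-\frac{\delta^\top\zeta_n}{\sqrt n}+s_nV_n(\tau_n+\delta/h)+R_1(\delta)+R_2(\delta).\tag{11}$$

*Here $C_n$ is free of $\delta$, $R_1(0)=0$, and*

$$|\nabla R_1(\delta)|\le n^{-c}(|\delta|+n^{-1/2}),\qquad|R_2(\delta)|+h|\nabla R_2(\delta)|\le n^{-c}s_n .\tag{12}$$

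*The centre satisfies (6) with $E[\xi^2]\gamma_2$ in place of $\gamma_2$. Under the smoothness assumed in Theorem 3, $\vartheta$ is infinitely differentiable.*

*Proof. Step 1: Taylor expansion.* Put $\mathbf Y\equiv\xi(1,Y)^\top$ and

$$\kappa_h(\theta,u)\equiv E[\mathbf YK_h(u-U(\theta))]=\int(f_\theta,f_\theta g_\theta)^\top(u-hv)K(v)\,dv .$$

For $X_i\in\mathcal X$, let

$$D_{ij}\equiv\mathbf Y_jK_h(U_i(\theta)-U_j(\theta))-\kappa_h(\theta,U_i(\theta)),\qquad\Delta_i\equiv\frac1{n-1}\sum_{j\ne i}D_{ij},$$

and let both be zero otherwise. The functions $hD_{ij}$ and $h^2\nabla D_{ij}$ are local and centred in $W_j$. Hence

$$\max_i\sup_\theta\big(|\Delta_i|+h|\nabla\Delta_i|\big)\prec(nh)^{-1/2}\le n^{-\eta/2}.\tag{13}$$

The $i$th summand of the criterion is $\varphi(W_i,\kappa_h(\theta,U_i(\theta))+\Delta_i)$, where $\varphi(W,\kappa)\equiv\xi w(X)\rho(Y,\kappa_2/\kappa_1)$. By Assumption 3, $\varphi$ is smooth in $\kappa$ on a fixed neighbourhood of the relevant values. Together with (13), this gives the bound on $S_n-S_0$.

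Let $\varphi_l(\theta,W)$ be the $l$th derivative of $\varphi$ in $\kappa$ at $\kappa_h(\theta,U(\theta))$. It and its first four derivatives in $\theta$ are bounded by $CM(W)$. Define

$$T_l(\theta)\equiv\frac1{l!\,n}\sum_i\varphi_l(\theta,W_i)[\Delta_i,\dots,\Delta_i].$$

Fix $q$ large, depending only on $\eta$. By (13), with probability $1-O(1/n)$ the difference $S_n-\sum_{l=0}^qT_l$ and its gradient are at most $n^{-10}$. This difference is placed in $R_2$.

*Step 2: the means.* We have $ET_1=0$. Put $x=1/(nh)$. Given $W_i$, the cumulant tensor of $\Delta_i$ of order $l\ge2$ equals

$$x^{l-1}\int\nu_l(\theta,U_i(\theta)-hv)K(v)^l\,dv+O(1/n),\qquad\nu_l(\theta,u)\equiv f_\theta(u)E[\mathbf Y^{\otimes l}|U(\theta)=u].$$

Indeed, products of lower moments carry an extra factor $h$, and $hx=1/n$. By (9), the error bound also holds for the gradient in $\theta$.

Moments are polynomials in cumulants. It follows that $\sum_{l\le q}ET_l(\theta)=\mathcal D(\theta;h,x)+O(1/n)$, together with its gradient. The function $\mathcal D$ does not depend on $n$. It is of class $C^4$, polynomial in $x$ and even in $h$, and $\mathcal D(\theta;0,0)=S_0(\theta)$. It is $C^\infty$ under the conditions of Theorem 3.

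Let $\vartheta(h,x)$ be the solution of $\nabla_\theta\mathcal D=0$ given by the implicit function theorem. The coefficients of $h^2$ and $x$ in $\mathcal D$ are $\mathcal D_1$ and $E[\xi^2]\mathcal D_2$, where

$$\mathcal D_1(\theta)=\tfrac12\int v^2K\cdot E\Big[w\rho'(Y,g_\theta)\Big(g_\theta''+\frac{2g_\theta'f_\theta'}{f_\theta}\Big)\Big],\qquad\mathcal D_2(\theta)=\tfrac12\int K^2\cdot E\Big[w\rho''(Y,g_\theta)\frac{\mathrm{Var}(Y|U(\theta))}{f_\theta}\Big].$$

Functions of the index are evaluated at $U(\theta)$, and primes on $\rho$ refer to its second argument. This gives (6) with $\gamma_l=-H^{-1}\nabla\mathcal D_l(\theta_0)$.

On $|\theta-\theta_0|\le2r_n$ we have $\nabla^2_\theta\mathcal D=H+O(r_n)$. The means therefore contribute a constant, the parabola in (11), and a term of type $R_1$.

*Step 3: negligible fluctuations.* Let $l\ge3$ and replace $W_j$ by an independent copy. The $j$th summand of $T_l$ changes by $\prec n^{-1}(nh)^{-3/2}$. By (13) and the bound $\sum_i|D_{ij}|\prec n$, the other summands change in total by $\prec n^{-1}(nh)^{-1}$. Part 3 of Lemma 2 gives

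$$T_l-ET_l\prec n^{-1/2}(nh)^{-1}=s_n(nh)^{-1/2}.\tag{14}$$

Now split $2n(n-1)^2T_2$ into

$$\sum_{i\ne j}\varphi_2(\theta,W_i)[D_{ij},D_{ij}]+\sum_{i,j,j'\text{ distinct}}\varphi_2(\theta,W_i)[D_{ij},D_{ij'}].$$

Replacing one observation changes the first sum by $\prec n/h$. Its centred contribution to $T_2$ therefore obeys (14).

From each term of the second sum, subtract its expectation over $W_i$, denoted $\Pi(W_j,W_{j'})$. Assign the indices to three random classes, as in the proof of Lemma 2. The inner sums over $j$ and $j'$ are then each of order $\sqrt{n/h}$ in every $L^p$, and the summands in $i$ are conditionally independent and centred. The result is of order $\sqrt n\cdot n/h$, so its contribution also obeys (14).

Applying $h\nabla$ to any of these terms produces finitely many terms of the same form. All of them may thus be placed in $R_2$.

*Step 4: the quadratic term.* Let $\Psi_l(\theta,u)\equiv f_\theta(u)E[\varphi_l(\theta,W)|U(\theta)=u]$. By (9), this has bounded derivatives up to order four in $(\theta,u,h)$.

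Remove from $T_1$ its projection on single observations. What is left of $T_1$, together with the terms $\Pi$, is $(n(n-1)h)^{-1}\sum_{i\ne j}$ of the doubly centred version of

$$\varphi_1(\theta,W_i)[\mathbf Y_j]K(v_{ij})+\frac{n-2}{2(n-1)}\int\Psi_2(\theta,U_i(\theta)-hv)[\mathbf Y_i,\mathbf Y_j]K(v)K(v_{ij}-v)\,dv.\tag{15}$$

At $\theta=\theta_0$ and $h=0$, equations (1) and (4) give

$$\varphi_1[\mathbf Y_j]=-\xi_i\xi_jA(X_i)\varepsilon_i(Y_j-g(U_i)),\qquad\Psi_2(\theta_0,u)[\mathbf Y_i,\mathbf Y_j]=\xi_i\xi_j\bar A(u)(Y_i-g(u))(Y_j-g(u)).$$

If $|\theta-\theta_0|\le2r_n$ and $|v_{ij}|\le2$, then $U_i-U_j=O(r_n)$. Hence (15) differs from the summand of (10) by $r_n$ times a local function. The same holds after applying $h\nabla$, because the coefficients have gradients bounded by $CM(W_i)M(W_j)$ and $h\le r_n$.

The summand of (10) is already doubly centred. By part 2 of Lemma 2, this step therefore contributes $s_nV_n$ and a term of type $R_2$.

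*Step 5: the linear term.* It remains to treat $T_0-ET_0$ and the projection of $T_1$. Together they form the centred sample mean of

$$\ell(\theta,W)\equiv\varphi_0(\theta,W)+\int\Psi_1(\theta,U(\theta)-hv)[\mathbf Y]K(v)\,dv .$$

At $h=0$ this equals $\xi\{w\rho(Y,g_\theta)+\pi_\theta\cdot(Y-g_\theta)\}$, where $\pi_\theta(u)\equiv E[w\rho'(Y,g_\theta(u))|U(\theta)=u]$. The function $\pi_{\theta_0}$ vanishes identically. The gradient of $\pi_\theta(u)$ at $\theta_0$ is $a(g(u))g'(u)E[w\tilde Z|U=u]$.

Consequently $\nabla\ell(\theta,W)=-\xi\psi+O(r_nM(W))$ for $|\theta-\theta_0|\le2r_n$. The centred sample mean of the error is $\prec r_nn^{-1/2}$, uniformly in $\theta$. This step contributes a constant, the linear term of (11), and a term of type $R_1$. ∎

To treat the estimator and its replicates jointly, let $\xi^0\equiv1$ and let $\xi^1,\dots,\xi^B$ be independent sets of weights. Superscripts $\nu=0,\dots,B$ label the corresponding quantities, and the envelope $M$ now includes all the weights. Let $(\zeta^\nu,G^\nu)$ be jointly Gaussian and centred, with the vectors independent of the fields and

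$$\mathrm{Cov}(\zeta^\nu,\zeta^{\nu'})=E[\xi^\nu\xi^{\nu'}]\,\Omega,\qquad\mathrm{Cov}(G^\nu(t),G^{\nu'}(t'))=E[\xi^\nu\xi^{\nu'}]^2\,\Gamma(t-t').\tag{16}$$

The following lemma is used with the smoothed-maximum method of Chatterjee (2005) and Chernozhukov et al. (2013). Koike (2019) gives related results for quadratic forms.

**Lemma 4.** *Restrict $t$ and $t'$ to the ball of radius $2r_n/h$.*

1. *For each $p$, $\|V_n^\nu(t)\|_p+\|\nabla V_n^\nu(t)\|_p\le C$ and $\|\nabla V^\nu_n(t)-\nabla V_n^\nu(t')\|_p\le C|t-t'|$.*
2. *Let $\mathbf V$ consist of the $\zeta_n^\nu$ and at most $n^C$ values $V_n^\nu(t)$, and let $\mathbf G$ be its Gaussian counterpart. Let $F$ be bounded and $C^3$. Suppose that at each point the absolute values of all its second and third partial derivatives sum to at most $L_F$. Then $|EF(\mathbf V)-EF(\mathbf G)|\le CL_Fn^{-c}$.*

*Proof.* Part 1 follows from part 2 of Lemma 2, since $K'$ is Lipschitz.

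For part 2, write $V_n^\nu(t)=((n-1)\sqrt h)^{-1}\sum_{j<i}\chi_{\nu,t}(W_i,W_j)$ with $\chi_{\nu,t}$ symmetric. The covariance of two such variables is $nE[\chi_{\nu,t}\chi_{\nu',t'}]/(2(n-1)h)$. In this expectation, change variables from the first coordinate of $X_j$ to $v_{ij}$. The functions $\sigma^2p_X$, $A$ and $\bar A$ are Lipschitz in that coordinate on the relevant set. The covariance therefore equals (16) up to $O(r_n)$, uniformly. The $\zeta_n^\nu$ have exactly the covariances (16) and are uncorrelated with the fields.

Grouping terms by their largest index gives $\mathbf V=\sum_i\mathbf D_i$, a sum of martingale differences. By part 1 of Lemma 2, $|\mathbf D_i|_\infty\prec n^{-1/2}$. Let $\mathbf C_i$ be the conditional covariance matrix of $\mathbf D_i$ given the past. An entry belonging to two field values is

$$\frac1{(n-1)^2h}\sum_{j,j'<i}\bar\chi(W_j,W_{j'}),\qquad\bar\chi(W_j,W_{j'})\equiv E_W[\chi_{\nu,t}(W,W_j)\chi_{\nu',t'}(W,W_{j'})].$$

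Here $|\bar\chi|\le ChM(W_j)M(W_{j'})$, and integrating over either argument gains a further factor $h$. Thus $\bar\chi/h$ is local, and it is centred in each argument. The off-diagonal sum is $\prec nh^{3/2}$, and the centred diagonal sum is $\prec h\sqrt n$.

An entry belonging to a field value and a coordinate of $\zeta_n^\nu$ is $O(n^{-3/2}h^{-1/2})$ times a sum of independent centred terms of size $O(hM)$. The remaining entries are constant. Hence $|\mathbf C_i-E\mathbf C_i|_\infty\prec n^{-1}\sqrt h$.

Replace the $\mathbf D_i$ one at a time, starting from the last, by independent Gaussian vectors $\mathbf D_i'$ with covariances $E\mathbf C_i$. Taylor's formula bounds the total change in $EF$ by

$$L_F\sum_iE\Big[|\mathbf C_i-E\mathbf C_i|_\infty+|\mathbf D_i|_\infty^3+|\mathbf D_i'|_\infty^3\Big]\le CL_Fn^{-c}.$$

Gaussian interpolation between $\sum_i\mathbf D_i'$ and $\mathbf G$ adds at most $CL_Fr_n$. ∎

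For a single field, the next lemma is of the type proved by Molchanov et al. (1995). The joint version is needed for the bootstrap.

**Lemma 5.** *Let $\bar G^\nu$ be $G^\nu$ scaled to unit variance. Let $Q_\nu$ be positive definite quadratic forms, let $E_\nu$ be bounded boxes in $\mathbb R^d$, and let $\tau^\nu$ be arbitrary shifts that may depend on $L$. Put $u_L\equiv\sqrt{2d\log L}$. There are constants $b_L$ such that, for*

$$\mathcal M^\nu(E)\equiv\sup_{x\in E}\Big\{u_L\big(\bar G^\nu(\tau^\nu+Lx)-b_L\big)-Q_\nu(x)\Big\},$$

*the variables $\mathcal M^\nu(E_\nu)$ and $\mathcal M^\nu(E_\nu^c)$, $\nu=0,\dots,B$, are asymptotically independent as $L\to\infty$. For each of them,*

$$P[\mathcal M^\nu(E)\le y]\to\exp\Big(-e^{-y}\int_Ee^{-Q_\nu}\Big).$$

*The limit is unchanged if $x$ is restricted to a ball about the origin whose radius tends to infinity.*

*Proof.* Two published results are used.

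(a) Consider a continuous stationary centred Gaussian field of unit variance. Suppose its correlation is less than one away from the origin and has a nondegenerate quadratic expansion at the origin. Then there is $C_0>0$ such that, for each fixed box $I$, the maximum over $I$ exceeds $y$ with probability $(1+o(1))C_0|I|y^{d-1}e^{-y^2/2}$ as $y\to\infty$ (Piterbarg, 1996, Theorem 7.1).

(b) Consider two standardized Gaussian vectors whose correlations agree, except that certain values $\varrho_{ij}$ with $|\varrho_{ij}|\le\varrho<1$ are replaced by zero in the second. Their probabilities of staying below given levels, all at least $y>0$, differ by at most $C_\varrho\sum|\varrho_{ij}|\exp(-y^2/(1+|\varrho_{ij}|))$. The sum is over the altered pairs (Leadbetter et al., 1983, Theorem 4.2.1).

By Lemma 1, (a) applies. Set $b_L\equiv u_L+((d-1)\log u_L+\log C_0)/u_L$. Then

$$P\Big[\max_I\bar G^\nu>b_L+z/u_L\Big]=(1+o(1))\,|I|\,L^{-d}e^{-z}\tag{17}$$

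uniformly for bounded $z$. For $z$ bounded below, the left side is at most $CL^{-d}e^{-z/2}$.

Let $z_\nu$ equal $Q_\nu+y_\nu$ on $E_\nu$ and $Q_\nu+y'_\nu$ elsewhere. It must be shown that

$$P\Big[\bar G^\nu(\tau^\nu+t)\le b_L+z_\nu(t/L)/u_L\text{ for all }t,\nu\Big]\to\exp\Big(-\sum_\nu\int e^{-z_\nu}\Big).\tag{18}$$

Tile $\mathbb R^d$ by unit cubes, and fix $R$ large and $\epsilon$ small. Discard the cubes outside the ball of radius $RL$ and those meeting the boundary of $LE_\nu$. Shrink each remaining cube to a concentric cube of side $1-\epsilon$. By (17) and a union bound, the probability in (18) changes by at most

$$C\sum_\nu\int_{|x|>R/2}e^{-z_\nu/4}+C_R\,\epsilon+o(1).$$

This bound also proves the last assertion of the lemma.

Replace each shrunken cube by a grid of mesh $u_L^{-3}$. By Gaussian concentration, $|\nabla\bar G^\nu|\le Cu_L$ on a given cube, except with probability $L^{-2d}$. Passing to the grid is therefore covered by a change of $o(1)$ in $z_\nu$. The grid in a cube near $t$ has an exceedance with probability $(1+o(1))(1-\epsilon)^dL^{-d}e^{-z_\nu(t/L)}$. If different cubes and different fields were independent, (18) would follow on letting $L\to\infty$, then $\epsilon\to0$, and then $R\to\infty$.

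It remains to apply (b). By Lemma 1 and (16), correlations between different shrunken cubes or different fields are bounded in absolute value by some $\varrho<1$. There are $O(L^du_L^{3d})$ grid points, and the lowest level $y$ satisfies $e^{-y^2}\le CL^{-2d}$. Pairs with $|\tau^\nu+t-\tau^{\nu'}-t'|\le L^\gamma$ contribute

$$O\big(u_L^{6d}L^{d+\gamma d-2d/(1+\varrho)}\big),$$

which tends to zero for small $\gamma>0$. All other pairs have correlation $O(L^{-\gamma})$ and contribute $O(u_L^{6d}L^{-\gamma})$. ∎

**Lemma 6.** *For $\lambda>0$, $T_\lambda$ exists and is almost surely unique. Its law is symmetric and absolutely continuous, with support $\mathbb R^d$. Moreover $P[|T_\lambda|>y]\le Ce^{-cy^4}$, so the law is not normal.*

*Proof.* Since $\Gamma\in C^4$, we have $\|\nabla G(t)-\nabla G(t')\|_p\le C|t-t'|$ for every $p$. Hence $G$ has $C^1$ paths, and $\nabla G$ lies almost surely in the Sobolev space $W^{1,p}_{\rm loc}$ for every $p$.

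Gaussian concentration on unit cubes and a union bound give $G(t)=o(|t|)$ almost surely, so a minimizer exists. They also give the tail bound, because $|T_\lambda|>y$ requires $|G(t)-G(0)|\ge c|t|^2$ for some $|t|>y$. A continuous Gaussian process with nondegenerate increments almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). Symmetry holds because $G(-\,\cdot)$ has the law of $G$.

Let $\mathcal N$ be a Lebesgue null set. Let $T(y)$ minimize $\frac12(t-y)^\top H(t-y)+\lambda G(t)$. By stationarity, $T(y)-y$ has the law of $T_\lambda$. Since $\nabla G(t)$ has a density, the set $\mathcal E\equiv\{t:-\lambda H^{-1}\nabla G(t)\in\mathcal N\}$ is almost surely null.

If $T(y)-y\in\mathcal N$, the first-order condition places $y$ in the image of $\mathcal E$ under $t\mapsto t+\lambda H^{-1}\nabla G(t)$. Continuous maps in $W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ with $p>d$ send null sets to null sets (Marcus and Mizel, 1973). Integrating over $y$ gives $P[T_\lambda\in\mathcal N]=0$.

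Finally, regard $G$ as an element of the separable Banach space of continuous functions that are $o(|t|)$, with norm $\sup_t|G(t)|/(1+|t|)$. For any $t_0$ and $R$, the function $-R\,\Gamma(\cdot-t_0)$ is in the Cameron–Martin space. Thus $G$ is within distance one of it with positive probability. By Lemma 1, for large $R$ this forces $T_\lambda$ into any prescribed neighbourhood of $t_0$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

The argument is made jointly for $\nu=0,\dots,B$, with the superscript omitted where possible. Lemma 3 gives (6). Put $\hat\delta\equiv\hat\theta_n-\theta_n$ and $\hat t\equiv\hat\delta/h$. By Lemmas 1 and 3, $\hat\delta=o_p(r_n)$, so (11) applies at the minimizer.

*Parts 1 and 2.* Suppose $\lambda_n$ is bounded. Then $h\ge cn^{-2/5}$, so $\tau_n\to0$ and $n^{-1/2}/h\to0$.

By part 1 of Lemma 4 and Kolmogorov's criterion, $V_n$ is tight in $C^1$ on compact sets. Its suprema over unit cubes have bounded moments of every order. Summing over cubes gives $\sup_t|V_n(\tau_n+t)|/(1+|t|)=O_p(1)$. Part 2 of Lemma 4 identifies the limit, so $(\zeta_n^\nu,V_n^\nu)_\nu$ converges in law to $(\zeta^\nu,G^\nu)_\nu$, in $C^1$ on compact sets.

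Compare (11) at $\hat\delta$ and at zero, and divide by $h^2$. This gives

$$c|\hat t|^2\le o_p(1)|\hat t|+O_p(\lambda_n)(1+|\hat t|).$$

Hence $\hat t=O_p(1)$, and $\hat t=o_p(1)$ if $\lambda_n\to0$.

When $\lambda_n\to0$, the first-order condition and (12) yield

$$H\hat\delta=\frac{\zeta_n}{\sqrt n}-\frac{\nabla V_n(0)}{nh^{3/2}}+o_p\Big(\frac1{\sqrt n}+\frac1{nh^{3/2}}\Big).\tag{19}$$

The limits $\zeta^0$ and $\nabla G^0(0)$ are independent, with covariances $\Omega$ and $\Lambda$. This proves part 1.

When $\lambda_n\to\lambda>0$, the process $h^{-2}(S_n(\theta_n+ht)-C_n)$ converges in law to $\frac12t^\top Ht+\lambda G(t)$, uniformly on compact sets. Tightness of $\hat t$, Lemma 6 and the argmin continuous mapping theorem give part 2, jointly in $\nu$.

*Part 3.* Suppose $\lambda_n\to\infty$. Since $\sup|V_n|\prec1$ and $s_n\ge1/n$, equation (11) shows that $|\hat\delta|\le n^\epsilon\sqrt{s_n}$ with probability tending to one, for each $\epsilon>0$. As $\sqrt{s_n}\le n^{-1/4}$, this ball lies inside $\{|\delta|\le r_n\}$ for small $\epsilon$.

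On this ball, the linear term and the remainders in (11), divided by $s_n$, are

$$O_p(n^\epsilon h^{1/4}+n^{2\epsilon-c}).$$

Fix $\epsilon$ so small that this is bounded by a negative power of $n$.

Define $L$ by $L^2u_L=\lambda_n$. Then $L\to\infty$ and $u_L\sim\sqrt{d\log\lambda_n}=O(\sqrt{\log n})$. Let $\sigma_\nu$ be the standard deviation of $G^\nu(0)$. Thus $\sigma_0=\sqrt{\Gamma(0)}$, and $\sigma_\nu=m_2\sqrt{\Gamma(0)}$ for $\nu\ge1$. The point $\hat x^\nu\equiv\hat t^\nu/L$ maximizes, up to a uniform $o_p(1)$ error, the function

$$x\mapsto u_L\Big(-\frac{V_n^\nu(\tau_n^\nu+Lx)}{\sigma_\nu}-b_L\Big)-Q_\nu(x),\qquad Q_\nu(x)\equiv\frac{x^\top Hx}{2\sigma_\nu},\tag{20}$$

over $|x|\le n^\epsilon\sqrt{u_L}$.

Consider the suprema of (20) over $E_\nu$ and over its complement in this ball. Each is within $o_p(1)$ of a maximum over a fixed grid of at most $n^C$ points. The same is true with $G^\nu$ in place of $V_n^\nu$.

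Replace each maximum $\max_jy_j$ by $\beta^{-1}\log\sum_je^{\beta y_j}$, at a cost of $O(\beta^{-1}\log n)$. The absolute partial derivatives of this function of orders one, two and three sum to at most $1$, $2\beta$ and $6\beta^2$. A test function of these smoothed maxima with bounded derivatives therefore has $L_F\le C\beta^2u_L^3$. Take $\beta$ to be a sufficiently small power of $n$. By part 2 of Lemma 4, the suprema of (20) have the joint limit given in Lemma 5.

For independent variables with distribution functions $\exp(-I_1e^{-y})$ and $\exp(-I_2e^{-y})$, ties have probability zero. The first is the larger with probability $I_1/(I_1+I_2)$. Consequently

$$P[\hat x^\nu\in E_\nu\text{ for all }\nu]\to\prod_\nu\frac{\int_{E_\nu}e^{-Q_\nu}}{\int e^{-Q_\nu}}.\tag{21}$$

The $\hat x^\nu$ thus converge to independent $N(0,\sigma_\nu H^{-1})$ vectors. Since $\hat\delta=hL\hat x$ and $(hL)^2=s_n/u_L$, part 3 follows.

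*Corollary 1.* The first claim follows from part 1 and (6), as does sufficiency in the second. If $nh^3\to0$ along a subsequence, then along a further subsequence the estimator has an absolutely continuous limit at a rate $o(\sqrt n)$. No centring then makes it root-$n$ tight. If $nh^4\to\infty$ along a subsequence, then $\hat\theta_n-\theta_n=O_p(n^{-1/2})$ while $\sqrt n|\theta_n-\theta_0|\to\infty$. ∎

In what follows, $a_n$ denotes $\min(\sqrt n,nh^{3/2})$, $1/h$ or $(n^2h\log\lambda_n)^{1/4}$ in the three regimes, so that $a_n=O(\sqrt n)$. Along a subsequence on which $\lambda_n$ and $nh^3$ converge in $[0,\infty]$, the variable $a_ne^\top(\hat\theta_n-\theta_n)$ has a limiting distribution function $F_\infty$. This function is continuous, strictly increasing and symmetric about zero.

### A.3 Proof of Theorem 2

Part 1 is (21). For part 2 it suffices to argue along subsequences of the kind just described. The bandwidth conditions give $a_n(h^2+1/(nh))\to0$, so both centres may be replaced by $\theta_0$.

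Let $p_n$ be the conditional probability that $e^\top\hat\theta_n^*\le e^\top\theta_0$. The percentile interval covers whenever $\alpha/2<p_n<1-\alpha/2$.

When $m_2=2$, (16) can be realized as $\zeta^\nu=\zeta^0+\zeta_\nu'$ and $G^\nu=G^0+\sqrt3G_\nu'$, where the primed pairs are independent copies of $(\zeta^0,G^0)$. Now $E[p_n^B]$ is the probability that $B$ replicates all fall at or below $e^\top\theta_0$. Joint convergence for every $B$ therefore shows that $p_n\overset d\to p_\infty$. In the first two regimes, $p_\infty$ is the corresponding probability for the limiting replicate, given $(\zeta^0,G^0)$. In the third, $p_\infty=1/2$ by (21).

By symmetry, it is enough to prove that

$$\pi\equiv P[p_\infty\le\alpha/2]\le\alpha/2 .$$

This is immediate in the third regime. In the first, (19) gives $p_\infty=\Phi(\kappa N)$, with $N$ standard normal and $\kappa\in[1/\sqrt3,1]$, and the bound follows.

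In the second regime, $G^0$ and $G^1/2$ are copies of $G$ with correlation $1/2$. The inequality of Borell (1985) applies (see also Mossel and Neeman, 2015). It states that for positively correlated copies of a Gaussian vector, and events of given probabilities, the joint probability is largest for parallel half-spaces. It extends to fields by finite-dimensional approximation.

The event that the limiting replicate has $e^\top t>0$ has probability $1/2$, by Lemma 6. Apply the inequality to this event and to $\{p_\infty\le\alpha/2\}$. The result is

$$\frac{\alpha\pi}2\ \ge\ E\big[p_\infty1\{p_\infty\le\alpha/2\}\big]\ \ge\ \int_0^\pi\omega(x)\,dx,\qquad\omega(x)\equiv\Phi\big(\Phi^{-1}(x)/\sqrt3\big).$$

The function $\omega$ is increasing, vanishes at zero and is concave on $[0,1/2]$. If $\pi>\alpha/2$, its average over $[0,\pi]$ is therefore at least $\omega(\alpha/2)/2$, and so $\omega(\alpha/2)\le\alpha$. But $\omega(x)/x$ decreases on $(0,1/2]$, and $\omega(1/8)=0.253\ldots>1/4$. Hence $\omega(\alpha/2)>\alpha$ for $\alpha\le1/4$, a contradiction.

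Finally, suppose $\lambda_n\to\infty$. Then $p_n\overset p\to1/2$, so the percentile coverage tends to one. Let $\varsigma^2$ be the variance of $F_\infty$. By part 1 with two replicates, the conditional distribution function of $a_ne^\top(\hat\theta_n^*-\theta_0)$ converges in probability to that of $N(0,2\varsigma^2)$. Up to an event of vanishing probability, the basic interval thus covers exactly when

$$2|a_ne^\top(\hat\theta_n-\theta_0)|\le\sqrt2\,\varsigma\,\Phi^{-1}(1-\alpha/2).$$

This gives the stated limit. ∎

### A.4 Proof of Theorem 3 and Corollary 2

*Step 1: the unconditional law.* Take any sequence $h\in\mathcal H_n$, and pass to a subsequence with limit $F_\infty$. Let $l=jk$ for some $j\le J$, and put $m=\lfloor n/l^3\rfloor$ and $n'=l^3m$. Then $n'/n\to1$.

For large $n$, the pair $(m,lh)$ satisfies Assumption 5 with $\eta/2$ in place of $\eta$. Apply Lemma 3 with $\eta/2$ both to the blocks and to the full sample, so that one function $\vartheta$ serves for all. The blocks share the centre $\theta_{(l)}\equiv\vartheta(lh,1/(mlh))$.

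Unconditionally the blocks are independent samples, and Lemma 3 holds for all of them with probability tending to one. Let $\tilde S$ be the averaged criterion. Let $\tilde\zeta$ and $\tilde V$ be the sums over blocks of $\zeta_m$ and $V_m$, divided by $\sqrt l$. Averaging (11) gives

$$\frac{\tilde S(\theta_{(l)}+l\delta)}{l^2}=\tilde C+\tfrac12\delta^\top H\delta-\frac{\delta^\top\tilde\zeta}{\sqrt{n'}}+\frac{\tilde V(\tilde\tau+\delta/h)}{n'\sqrt h}+\tilde R_1(\delta)+\tilde R_2(\delta),$$

where $\tilde\tau\equiv(\theta_{(l)}-\theta_0)/(lh)$. This has the form (11) with sample size $n'$ and bandwidth $h$. The other facts used in Appendix A.2 also carry over.

- The expansion holds on a ball of radius $m^{-\eta/16}/l\ge n^{-\eta/8}$. By the uniform bound in Lemma 3, the minimizer is interior to this ball with probability tending to one.
- The remainders satisfy (12) with a smaller $c$, since $l\le J\log n$.
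- If $\lambda_n$ is bounded, then $\tilde\tau=O(lh+l/(nh^2))\to0$.
- Part 1 of Lemma 4 holds for $\tilde V$ by the Marcinkiewicz–Zygmund inequality.
- Part 2 of Lemma 4 holds, with a smaller $c$, on replacing the blocks by Gaussian counterparts one at a time.

The proof of Theorem 1 therefore applies. Writing $F_l^*$ for the unconditional distribution function of $e^\top\tilde\theta_l$, it gives

$$\sup_y\big|F_l^*(e^\top\theta_{(l)}+ly/a_n)-F_\infty(y)\big|\to0.\tag{22}$$

*Step 2: the conditional law.* As in Politis and Romano (1994), $\hat F_l^*(x)$ is a $U$-statistic with mean $F_l^*(x)$. Its kernel takes values in $[0,1]$, and its order is $lm\le n/k^2$. The inequality of Hoeffding (1963) gives

$$P\big[|\hat F^*_l(x)-F^*_l(x)|>\epsilon\big]\le2e^{-2k^2\epsilon^2},$$

and the same bound holds for left limits. Apply it at $O(1/\epsilon)$ quantiles of $F^*_l$, for each $j\le J$ and $h\in\mathcal H_n$. Since $\log|\mathcal H_n|=o(k^2)$, there are $\epsilon_n\to0$ such that, with probability tending to one,

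$$\max_{h\in\mathcal H_n}\max_{j\le J}\sup_x|\hat F^*_{jk}(x)-F^*_{jk}(x)|\le\epsilon_n.\tag{23}$$

The rest of the argument is deterministic. Uniformity over $\mathcal H_n$ follows once the conclusion is proved for an arbitrary sequence of bandwidths and of samples satisfying (23). For such sequences, (22) holds with $\hat F^*_l$ in place of $F_l^*$. In particular,

$$\mathrm{med}_l=e^\top\theta_{(l)}+o(k/a_n).\tag{24}$$

*Step 3: the bias.* Put $x=1/(nh)$. Then $\theta_{(l)}=\vartheta(lh,l^2x)+O(l^5/n)$. The function $\vartheta$ is smooth and even in its first argument. Its Taylor expansion therefore involves only the monomials $(lh)^{2i}(l^2x)^{i'}$, each of which depends on $l$ through $(l^2)^{i+i'}$. Hence there is a polynomial $P_n$ of degree less than $J$, with $P_n(0)=e^\top\theta_0$, such that

$$e^\top\vartheta(lh,l^2x)=P_n(l^2)+O\big((l^2(h^2+x))^J\big),\qquad1\le l\le Jk .$$

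The error is $o(n^{-1/2})$, because $h^2+x\le2n^{-\eta}$ and $J\eta>1/2$.

By Lagrange's formula, $\hat P(1)-\hat P(0)$ is a linear combination of the $J$ medians with coefficients $O(k^{-2})$. The same combination of the values $P_n((jk)^2)$ equals $P_n(1)-P_n(0)$. With (24), this gives

$$\hat b=e^\top(\theta_n-\theta_0)+o(1/a_n).$$

Substituting in (8) yields

$$\sup_y\big|\hat F_h\big(e^\top(\theta_n-\theta_0)+y/a_n\big)-F_\infty(y)\big|\to0.\tag{25}$$

By Theorem 1, the true distribution function also satisfies (25). This proves Theorem 3.

*Corollary 2.* By (25), $\hat F_h^{-1}(\alpha)=e^\top(\theta_n-\theta_0)+(F_\infty^{-1}(\alpha)+o(1))/a_n$ for each $\alpha\in(0,1)$. This gives part 1.

For part 2, pass to a further subsequence on which $a_ne^\top(\theta_n-\theta_0)\to b\in[-\infty,\infty]$. If $b$ is finite, both $a_n\mathcal R_n(h)$ and $a_n\hat{\mathcal R}_n(h)$ converge to the unique, positive median of $|T+b|$, where $T\sim F_\infty$. If $b$ is infinite, both risks are asymptotic to $|e^\top(\theta_n-\theta_0)|$. Hence $\max_{\mathcal H_n}|\hat{\mathcal R}_n/\mathcal R_n-1|\overset p\to0$, and part 2 follows. ∎
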